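# On the Asymptotic Equivalence of Communication Complexity and Information-Based Complexity for Bounded Sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $m$ memory elements holds a function from a bounded, convex, balanced class $F$, and the sum of the functions is known to lie in $F$ as well. A problem about this sum is to be solved by an arbitrary interactive protocol. We assume that the error is Lipschitz in the sum and that $F$ admits finite-rank approximations that preserve it. For almost every fixed accuracy, we prove that the optimal deterministic protocol uses $(Q+o(1))\,m\log_2 m$ bits as $m\to\infty$. Here $Q$ is the number of adaptive linear measurements needed to solve the problem for a single function. For almost every accuracy and failure probability, the optimal randomized protocol uses $(Q/2+o(1))\,m\log_2 m$ bits, with $Q$ now the randomized complexity. Both laws hold on every connected network. When the summands are unrestricted vectors, we also prove a dimension-free lower bound that applies once $m$ exceeds a constant multiple of $Q$. We apply the results to Lipschitzian optimization and to maximization over finite-dimensional function spaces.

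*Key Words:* communication complexity; information-based complexity; coordinated model of computation; adaptive protocols; Lipschitzian optimization.

## 1. INTRODUCTION

A bank has $m$ branches, each with a balance between $-100$ and $100$. An auditor knows that the total is also between $-100$ and $100$, and wants it to within one unit. Rounding errors may accumulate, so she asks each branch for about $\log_2 m$ binary digits. If the branches round up or down at random, the errors tend to cancel and half as many digits suffice.

Now let each branch hold a curve, and let the auditor want the highest point of the total curve. She could take a numerical method designed for a single curve, and treat every linear measurement that it requests as one of the additions above. But she has many other options. She may ask nonlinear questions, question some branches more than others, and let each question depend on all earlier replies. Can any of this lower her cost?

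Mesbahi and Papavassilopoulos (2000) studied this situation for Lipschitz functions, with the aim of carrying the methods of information-based complexity over to distributed computation. Their theorem expresses the communication cost as $m$ times the information-based complexity of a problem with one function. However, their protocols may only request function values, and a real number counts as one message. The correspondence between the two theories is thus partly built into the model.

We show that the correspondence holds for arbitrary messages counted in bits, with an exact rate of exchange. Suppose that the sum obeys the same a priori bound as the summands, that the accuracy is fixed, and that $m\to\infty$. Under the two regularity assumptions of Section 2, the communication complexity is asymptotically the information-based complexity multiplied by

- $m\log_2 m$ in the deterministic setting, and
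- $\frac12 m\log_2 m$ in the randomized setting.

The result covers optimization, integration and approximation alike. In particular, the number of exact real measurements, an idealized cost, can be recovered from a model in which only bits are sent.

After a review of earlier work, Section 2 describes the model and states the results. Section 3 contains the proofs and two applications, one of which needs no assumption on the sum.

### 1.1. *Related Works*

Communication complexity goes back to Yao (1979) for bits and to Abelson (1980) for real messages. Tsitsiklis and Luo (1987) introduced it into optimization. Later bounds, such as those of Vempala *et al.* (2020) and Alistarh and Korhonen (2020), concern particular problems. Apon *et al.* (2013) study one-round protocols for sums of numbers. For information-based complexity we refer to Traub *et al.* (1988) and Sukharev (1992). Krieg (2026) gives lower bounds for randomized optimization from linear measurements on general convex balanced classes.

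The closest results turn algorithms for sums into linear sketches. Li *et al.* (2014) did this for streaming algorithms on very long streams, and Ai *et al.* (2016) allowed several passes. Jiang *et al.* (2026) treat streams of polynomial length; see also the account in Yang (2026). Hosseini *et al.* (2019) proved that a one-way protocol for a sum in $\mathbb F_2^n$, with at least $10n$ players sending $c$ bits each, yields a sketch of $O(c)$ parities. These reductions prescribe the order of speaking and lose constant or logarithmic factors. To our knowledge, the leading term of the total communication of interactive protocols has not been determined before.

Our randomized proof takes two ideas from Hosseini *et al.*: one player cancels the random inputs of the others, and the measurements are the common large Fourier coefficients. Walking down a protocol while querying the input is the method of Raz and McKenzie (1999) and Göös *et al.* (2020). We also use symmetrization in the manner of Phillips *et al.* (2012), and a variant of the coupling of Mineka (1973). Braverman and Rao (2011) identified a different information cost with communication amortized over instances. Our amortization is over memory elements.

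## 2. PRELIMINARIES AND THE MAIN RESULT

Logarithms are to base 2. Let $F$ be a bounded, convex, balanced subset of a real normed space $X$. A *problem* assigns an error $e(f,a)\ge0$ to each $f\in F$ and each possible answer $a$, with $\inf_a e(f,a)=0$. We make two assumptions.

**(A1)** $|e(f,a)-e(g,a)|\le\|f-g\|$ for all $f,g,a$.

**(A2)** For each $\tau>0$ there is a continuous linear map $T:X\to X$ of finite rank with $T(F)\subset F$ and $\|f-Tf\|\le\tau$ on $F$.

In the supremum norm, (A1) holds for $e(f,a)=|\max f-a|$. After rescaling, it holds for finding a maximizer and for approximating any bounded linear operator. Assumption (A2) holds for finite-dimensional classes, for compact ellipsoids in Hilbert space, and for the Lipschitz class of Corollary 6.

An *algorithm* adaptively chooses continuous linear functionals, receives their exact values at $f$, and returns an answer. Let $Q^{\rm det}(\varepsilon)$ be the least number of such measurements with which a deterministic algorithm has error at most $\varepsilon$ on all of $F$. Define $Q^{\rm ran}(\varepsilon,\beta)$ likewise for randomized algorithms that may fail with probability $\beta\in(0,1)$ on each $f$. These are the information-based complexities of the problem.

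In a *protocol*, memory element (ME) number $j$ holds a *share* $f_j\in F$, and a processing element (PE) must produce the answer. A deterministic protocol with $K$ bits is a binary tree of depth at most $K$. At each internal node a specified ME announces a bit, which is an arbitrary Borel function of its share. Each leaf carries an answer. A randomized protocol selects a tree with public coins. All maps describing randomized algorithms and protocols are assumed jointly measurable.

In this definition everybody hears every bit, and the instructions of the PE are free. Our lower bounds therefore apply to any network. Our upper bounds hold on any connected network whose nodes are the PE and the MEs, with every bit on every link counted. The coordinated model is the star network.

Let $\Delta_m^{\rm det}(\varepsilon)$ be the least $K$ for which a deterministic protocol achieves $e(f_1+\dots+f_m,a)\le\varepsilon$ whenever

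$$f_1,\dots,f_m\in F\qquad\text{and}\qquad f_1+\dots+f_m\in F. \tag{2.1}$$

Define $\Delta_m^{\rm ran}(\varepsilon,\beta)$ likewise, with failure probability $\beta$ on each such input.

**THEOREM 1.** *Assume* (A1) *and* (A2). *If $Q^{\rm det}$ is constant near $\varepsilon>0$, then*

$$\lim_{m\to\infty}\frac{\Delta_m^{\rm det}(\varepsilon)}{m\log m}=Q^{\rm det}(\varepsilon). \tag{2.2}$$

*If $Q^{\rm ran}$ is constant near $(\varepsilon,\beta)$, then*

$$\lim_{m\to\infty}\frac{\Delta_m^{\rm ran}(\varepsilon,\beta)}{m\log m}=\frac12\,Q^{\rm ran}(\varepsilon,\beta). \tag{2.3}$$

Both complexities are monotone and integer-valued, so local constancy excludes only a null set of parameters.

When the shares are unrestricted, the randomized lower bound needs neither regularity nor a limit.

**THEOREM 2.** *For each $0<\gamma<1/2$ there is a constant $C(\gamma)$ with the following property. Let $Z\subset\mathbb R^n$ be bounded, and assign to each $z\in Z$ a measurable set of correct answers. Suppose that failure probability $\beta+\gamma$ requires at least $q\ge1$ adaptive randomized linear measurements. If $m\ge C(\gamma)q$, then every protocol that fails with probability at most $\beta$, for all shares in $\mathbb R^n$ with sum in $Z$, uses at least*

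$$\left(\tfrac12-\gamma\right)q\,m\log(m/q)\quad\text{bits.} \tag{2.4}$$

### 2.1. *More Preliminaries*

The proofs take place in $\mathbb R^n$, with Euclidean norm $|\cdot|$. We write $u=(u_1,\dots,u_m)$ for the shares and $\Sigma u$ for their sum. Distances between distributions are in total variation.

An algorithm *$\gamma$-simulates* a protocol at $z$ if there is a random input $u$, with $\Sigma u=z$, such that the output of the algorithm on $z$ is within $\gamma$ of the output of the protocol on $u$.

The theorems follow from three propositions. The first turns algorithms into protocols, and the other two go in the opposite direction.

**PROPOSITION 3.** *Let $0<\delta\le R$ and $0<\gamma<1/2$. Let an algorithm on $\mathbb R^n$ use $r\ge1$ measurements. On every connected network, the following protocols exist for arbitrary shares whose sum $z$ satisfies $|z|\le R$.*

(a) *If the algorithm is deterministic, a deterministic protocol with $rm\,[\log m+O(\log(2R/\delta))]$ bits returns its output at a point within $\delta\sqrt n$ of $z$.*

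(b) *If it is randomized, a protocol with $rm\,[\frac12\log m+O(\log(rR/(\delta\gamma)))]$ bits reproduces, within $\gamma$, its output at $z+\delta g$, where $g$ is a standard Gaussian vector.*

**PROPOSITION 4.** *Fix $n$, $R\ge1$ and $0<\delta,\gamma<1$, and let $m$ be sufficiently large. Every deterministic $K$-bit protocol for shares in $[-1,1]^n$ yields a deterministic algorithm with at most $K/(m\log m)+\gamma$ measurements. For each $|z|\le R$, the algorithm returns the output of the protocol on some $u$ with $|\Sigma u-z|\le\delta$.*

**PROPOSITION 5.** *For each $0<\gamma<1/2$ there is $C=C(\gamma)$ such that the following hold for all $n$ and all $R\ge1$.*

(a) *Let $m\ge(2nR)^C$. Every randomized $K$-bit protocol for shares in $[-1,1]^n$ is $\gamma$-simulated at all $|z|\le R$ by an algorithm with at most $(2+\gamma)K/(m\log m)$ measurements.*

(b) *Let $q\ge1$, $m\ge Cq$ and $K<(\frac12-\gamma)qm\log(m/q)$. Every randomized $K$-bit protocol for shares in $\mathbb R^n$ is $\gamma$-simulated at all $|z|\le R$ by an algorithm with fewer than $q$ measurements.*

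We use the following consequence of the Shapley–Folkman lemma (Starr, 1969).

**(SF)** If $B_1,\dots,B_m\subset\mathbb R^d$ are nonempty sets of diameter at most $\sigma$, then every point of $\operatorname{conv}(B_1+\dots+B_m)$ is within $d\sigma$ of $B_1+\dots+B_m$.

## 3. THE PROOF OF THE MAIN RESULT

*Proof (Proposition 3).* By Gram–Schmidt, and by skipping redundant measurements, we may assume that the algorithm measures $\theta_i\cdot z$ for orthonormal vectors $\theta_i$. Fix a spanning tree rooted at the PE. It has $m$ links.

For each measurement, $\mathrm{ME}_j$ rounds $\theta_i\cdot u_j/h$ to an integer. These integers are added along the tree modulo $2\lceil(R+\delta)/h\rceil+1$. Let $\xi$ be $h$ times the total rounding error. Whenever $|\xi|\le\delta$, the PE recovers $\theta_i\cdot z+\xi$.

(a) Take $h=\delta/m$ and round to the nearest integer, so that $|\xi|\le\delta/2$. The PE rounds its result to a multiple of $\delta$ and broadcasts it, using $O(\log(2R/\delta))$ bits per link. This answer determines the next measurement. If the answers have errors $\xi_i$, then $|\xi_i|\le\delta$, and they are the exact answers for $z+\sum_i\xi_i\theta_i$.

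(b) Put $\zeta=c\gamma/r$, with $c$ a small absolute constant, and $h=\zeta\delta/\sqrt m$. Use independent unbiased rounding, so that $\mathbb E|\xi|\le\zeta\delta$. The PE adds a $N(0,\delta^2)$ variable to its result. It then broadcasts the cell containing this value, in a partition of $[-R-\delta/\zeta,\,R+\delta/\zeta]$ into intervals of length about $\zeta\delta$; values outside this range are sent to the nearest cell. A public uniform point of the cell serves as the answer.

Given the past, the answer is within $O(\zeta)$ of $N(\theta_i\cdot z,\delta^2)$. Indeed, modular overflow, the shift by $\xi$, the truncation, and the averaging over cells each contribute $O(\zeta)$. By orthonormality, $N(\theta_i\cdot z,\delta^2)$ is also the law of $\theta_i\cdot(z+\delta g)$ given the earlier measurements of $z+\delta g$. Summing over the $r$ measurements proves the claim. ∎

*Proof (Proposition 4).* The algorithm follows the protocol as long as every sum consistent with its measurements remains nearly attainable. When this is about to fail, a separating hyperplane supplies the next measurement.

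Put

$$t=\frac{2n(n+1)}{\gamma},\qquad \delta_r=3^{r-n-1}\delta,\qquad \sigma=\frac{\delta_0}{4(n+1)},\qquad \omega=2^m m^{n(m/t+2n+2)}.$$

Restrict each share to a cubic grid with $m^n$ points, centered at $0$ and of diameter $\sigma$. The inputs reaching a node $\pi$ form a product $A_1\times\dots\times A_m$. Let $C_\pi=\operatorname{conv}(A_1+\dots+A_m)$. Let $\nu_\pi(y,s)$ count the inputs in this product with $|\Sigma u-y|\le s$.

The algorithm keeps a node $\pi$ and unit vectors $v_1,\dots,v_r$ along which it has measured $z$. Let $V$ be their span, $y$ the orthogonal projection of $z$ on $V$, and

$$H=\{x\in y+V^\perp:\ |x|\le tR\}.$$

It maintains three properties.

(i) Every point of $H$ is within $2\delta_r$ of $C_\pi$.

(ii) $\nu_\pi(y,\delta_r)\ge 2^{-\operatorname{depth}(\pi)}\,m^{nm}\,\omega^{-r-1}$.

(iii) For each $i$, $\max_{x\in C_\pi}v_i\cdot x\le tR+\sigma$, and $v_i$ has distance at least $\delta_0/(tR)$ from the span of its predecessors.

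At the root, (i) holds for large $m$. By (SF) applied to the sets $\{u_j,-u_j\}$, sign changes turn every input into one with $|\Sigma u|\le\delta_0$. This map is at most $2^m$-to-one, which gives (ii).

At an internal node, choose a child $\pi'$ with $\nu_{\pi'}(y,\delta_r)\ge\frac12\nu_\pi(y,\delta_r)$. If (i) holds at $\pi'$, move there. All three properties persist.

Otherwise, there are $x\in H$ and a unit vector $v$ with

$$v\cdot x>\max_{x'\in C_{\pi'}}v\cdot x'+2\delta_r.$$

The set $C_{\pi'}$ contains a point within $\delta_r$ of $y$, so $v\cdot(x-y)>\delta_r$. Since $x-y\in V^\perp$ and $|x-y|\le tR$, we get $\operatorname{dist}(v,V)\ge\delta_0/(tR)$. The two nodes differ in only one factor $A_j$, so the maximum of $v\cdot x'$ on $C_\pi$ is at most $tR+\sigma$.

The algorithm now measures $v\cdot z$, sets $v_{r+1}=v$, and *stays at $\pi$*. We have just checked (iii), and (i) persists because $H$ shrinks.

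To check (ii), let $y'$ be the new projection. The point $x^*=y+t(y'-y)$ lies in the old set $H$. By (i) and (SF), some input $w$ reaching $\pi$ satisfies $|\Sigma w-x^*|\le2\delta_r+n\sigma$. For each $u$ counted by $\nu_\pi(y,\delta_r)$, apply (SF) in $\mathbb R^{n+1}$ to the sets $\{(u_j,0),(w_j,\sigma)\}$, with weights $1-1/t$ and $1/t$. This replaces at most $m/t+2n+2$ shares $u_j$ by $w_j$. The resulting input $u'$ reaches $\pi$ and satisfies

$$\left|\Sigma u'-(1-1/t)\Sigma u-(1/t)\Sigma w\right|\le\delta_0/2.$$

Since $(1-1/t)y+x^*/t=y'$, it follows that $|\Sigma u'-y'|\le3\delta_r=\delta_{r+1}$. The map $u\mapsto u'$ is at most $\omega$-to-one, which proves (ii).

By (iii) we always have $r\le n$, so the algorithm reaches a leaf, whose answer it returns. Since $z\in H$, (i) and (SF) give an input at this leaf with sum within $\delta$ of $z$.

It remains to bound $r$. At the leaf, put $a_{ij}=\max_{x\in A_j}v_i\cdot x$ and $L=tR+\sigma+R+\delta$. By (iii), each input counted in (ii) satisfies

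$$\sum_{j=1}^m(a_{ij}-v_i\cdot u_j)\le L\qquad(i\le r),$$

and all the terms are nonnegative. For each $i$, the integers $\lfloor m(a_{ij}-v_i\cdot u_j)/L\rfloor$ have sum at most $m$, so they can be chosen in at most $4^m$ ways.

Once these integers are fixed, (iii) confines the projection of each $u_j$ on $V$ to a set of diameter $O(1/m)$. A volume comparison leaves $O(m^{n-r})$ grid points for $u_j$. The constants here do not depend on $m$. Thus $\nu_\pi(y,\delta_r)\le2^{O(m)}m^{(n-r)m}$. Comparison with (ii) gives

$$r\le\frac{K}{m\log m}+\frac{n(n+1)}t+O\!\left(\frac1{\log m}\right),$$

which proves the proposition. ∎

*Proof (Proposition 5).* We prove both parts together, in five steps:

1. We choose shares so that $z$ affects the protocol only through one speaker, who sends few bits.
2. We attach a subspace to each node and bound its dimension.
3. We show that moving $z$ orthogonally to this subspace hardly changes the probability of the node.
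4. We construct the algorithm.
5. We choose the parameters.

Fix a real Schwartz function $\chi$ on $\mathbb R$ with $0\le\hat\chi\le1$ and $\hat\chi=1$ on $[-1,1]$, where $\hat\chi(\theta)=\int e^{i\theta x}\chi(x)\,dx$. Put $C_0=1+\|\chi'\|_1$. Let $0<\eta\le1/8$, and put

$$s=\lceil\eta m\rceil,\qquad N=m-2s,\qquad W=2\sqrt n.$$

Given positive integers $\ell,t$ and a number $0<\rho\le1$, set

$$\Lambda=40t\ell,\qquad I=\log\!\big(\rho\sqrt{N/\Lambda}\big)-10,\qquad r=\lfloor K/(NI)\rfloor.$$

In Steps 1–4, $R$ denotes the radius after a rescaling to be made in Step 5. With $\ell_0$ as defined in Step 1, we assume

$$\ell\ge\ell_0+\frac{2(K/m+1)}{\eta^2},\qquad R\le mW,\qquad 10C_0\ell^3\rho R\le2^{-5\ell/t},\qquad I\ge1. \tag{3.1}$$

The last condition gives $N\ge2^{22}\Lambda$. Together with the first, this implies

$$N\ge(1-3\eta)m,\qquad N\ge3\ell,\qquad r+1\le\ell,\qquad s-K/\ell-3\ge t. \tag{3.2}$$

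We shall obtain a $3\eta$-simulation with $r$ measurements.

**1. The shares.** Give $N$ *ordinary* MEs standard Gaussian vectors conditioned to lie in $[-W,W]^n$. The conditioning event has probability at least $1/2$. Give $s$ *smoothing* MEs uniform vectors in $[-M,M]^n$. All these shares are independent. Let $y$ be $z$ minus their sum.

The remaining $s$ MEs divide $y$ among themselves. Take independent uniform $w_1,\dots,w_{s-1}\in[-\sigma,\sigma]^n$, put $w_s=-\sum_{i<s}w_i$, and choose $J$ uniformly in $\{1,\dots,s-1\}$. The $i$th of these MEs receives

$$w_i+\hat y/s+\mathbf 1_{\{i=J\}}(y-\hat y).$$

The sum of all shares is then exactly $z$. We choose $M$, $\sigma$ and $\hat y$ as follows.

- In part (a), let $M=W$ and $\sigma=1/m$. Obtain $\hat y$ by rounding the coordinates of $y$ toward zero to multiples of $\eta/(mn)$. Since $\|y\|_\infty\le2mW$, the vector $\hat y$ can be described with $\ell_0=\lceil n\log(4m^2nW/\eta+1)\rceil$ bits. All shares lie in $[-3W/\eta,3W/\eta]^n$.
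- In part (b), let $M=2mnW$, $\hat y=0$ and $\ell_0=0$. Choose $\sigma$ so large that $\|y\|_1\le\eta\sigma$ for all possible $y$.

In both cases,

$$\|y-\hat y\|_1\le\eta\sigma,\qquad (1+2mW/M)^n\le2^\ell. \tag{3.3}$$

Suppose that $y-\hat y$ were given to the last ME instead of to number $J$. By (3.3), the joint law of $J$ and the shares would change by at most $\eta$. Moreover, $J$ would be independent of the shares, so this ME would send at most $K/(s-1)\le2K/(\eta m)$ bits on average. By Markov's inequality, under the actual law it sends more than $2K/(\eta^2m)$ bits with probability at most $2\eta$.

Now fix the public coins, the $w_i$ and $J$. The algorithm can sample these itself. Replace the last $s$ MEs by a single *closing speaker*, who knows $y$, first announces $\hat y$, and afterwards speaks for number $J$. The bits of the other $s-1$ MEs are determined by the announcement and the preceding bits, so we omit them. Cut the tree wherever the closing speaker would exceed $\ell$ bits. Averaged over the fixed choices, this changes the output distribution by at most $2\eta$. The new tree has depth at most $K+\ell$.

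A node $\pi$ is reached exactly when $y$ lies in a set $A_0$ and each ordinary or smoothing share $u_j$ lies in a set $A_j$. Let $\alpha_j=\Pr(u_j\in A_j)$, and discard nodes with some $\alpha_j=0$. Let $U_j$ be independent vectors distributed as $u_j$ conditioned on $A_j$. The probability of $\pi$ is

$$P_z(\pi)=g_\pi(z)\prod_j\alpha_j,\qquad g_\pi(z)=\Pr\Big(z-\sum_jU_j\in A_0\Big). \tag{3.4}$$

Let $P_*$ be the law obtained when the closing speaker sends fair coin tosses instead. For every event $E$ determined by the path and by the ordinary and smoothing shares,

$$P_z(E)\le2^\ell P_*(E). \tag{3.5}$$

**2. The subspaces.** Number the ordinary MEs $1,\dots,N$. At a node $\pi$, put

$$\phi_j(\theta)=\mathbb E\,e^{i\theta\cdot U_j},\qquad D_\pi(\theta)=\sum_{j\le N}\big(1-|\phi_j(\theta)|\big).$$

Define $V_\pi$ as follows. Start with the subspace $V$ of the parent, or with $\{0\}$ at the root. While some $\theta$ satisfies $\operatorname{dist}(\theta,V)>\rho$ and $D_\pi(\theta)<\Lambda$, adjoin it to $V$. Both conditions are open, so we may take the first such rational vector in a fixed enumeration. The construction is measurable and does not depend on $z$.

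We claim that

$$P_z(\dim V_{\rm leaf}>r)\le2^{1-\ell}. \tag{3.6}$$

Let $\theta_i$ be the $i$th vector adjoined along the path. Let $a_{ij}$ be an argument of $\phi_j(\theta_i)$ at the node where this happens, and put

$$Z_i=\sum_{j\le N}\big(1-\cos(\theta_i\cdot u_j-a_{ij})\big).$$

Under $P_*$, given that node, the terms are independent and lie in $[0,2]$, and $Z_i$ has mean less than $\Lambda$. Hence $\mathbb E\,e^{Z_i/2}\le e^{(e-1)\Lambda/2}$, and $Z_i>4\Lambda$ has conditional probability at most $e^{-\Lambda}$.

Next fix a leaf of dimension greater than $r$, and with it all the $\theta_i$ and $a_{ij}$. We bound the *unconditional* probability that the ordinary shares satisfy $Z_i\le4\Lambda$ for all $i\le r+1$.

For a standard Gaussian $u$, the law of $\theta_i\cdot u$ given the preceding inner products is Gaussian with standard deviation greater than $\rho$. Its density modulo $2\pi$ is therefore at most $1/\rho$. Also, for $\lambda>0$, the integral of $e^{-\lambda(1-\cos x)}$ over a period is at most $4/\sqrt\lambda$. Integrating successively, and paying a factor 2 for the conditioning on the cube, we obtain

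$$\mathbb E\exp\Big(-\lambda\sum_{i\le r+1}\big(1-\cos(\theta_i\cdot u_j-a_{ij})\big)\Big)\le2\Big(\frac4{\rho\sqrt\lambda}\Big)^{r+1}.$$

Take $\lambda=N/\Lambda$. By independence and Markov's inequality, the probability in question is at most

$$\Big(\frac{8e^4}{\rho}\sqrt{\frac\Lambda N}\Big)^{N(r+1)}\le2^{-N(r+1)(I+1)}\le2^{-K-3\ell}.$$

There are at most $2^{K+\ell}$ leaves. Thus $P_*(\dim V_{\rm leaf}>r)\le\ell e^{-\Lambda}+2^{-2\ell}$, and (3.5) gives (3.6).

**3. Orthogonal shifts.** Put $\kappa=\ell^{-2}$. Let a node $\pi$ and a subspace $V$ satisfy the following two conditions:

- $D_\pi(\theta)\ge\Lambda-1$ whenever $\operatorname{dist}(\theta,V)>\rho$;
- at least $t$ smoothing MEs have $\alpha_j\ge2^{-\ell}$.

We claim that, for all $x\in\mathbb R^n$ and all $h\in V^\perp$ with $|h|\le R$,

$$g_\pi(x+h)\ge(1-\kappa)g_\pi(x)-2^{1-5\ell}. \tag{3.7}$$

The additive error has to be exponentially small, because the closing speaker can select an event of probability about $2^{-\ell}$.

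We may assume $h\ne0$. Assign the ordinary MEs independently and uniformly to $t$ blocks, and add one of the $t$ smoothing MEs to each block. Let $p_i$ be the density of the sum of the $U_j$ in block $i$. Put $d_i=p_i-p_i(\cdot-h)$ and $\tau_i=\|d_i\|_1$.

Let $a=\rho R$, and let $\mu$ be the image of the signed measure $a\chi(a\xi)\,d\xi$ under $\xi\mapsto\xi h$. With $\psi=\operatorname{sign}d_i$,

$$\tau_i=\int\psi\,d_i\le\|d_i*\mu\|_1+\|\psi\|_2\,\|d_i-d_i*\mu\|_2. \tag{3.8}$$

The first term is at most $a\|\chi'\|_1\le C_0\rho R$.

For the second term, note that $1-\hat\mu(\theta)=1-\hat\chi(\theta\cdot h/a)$ vanishes when $\operatorname{dist}(\theta,V)\le\rho$. For all other $\theta$, averaging over the assignment gives

$$\mathbb E\prod_{\substack{j\le N\\ j\text{ in block }i}}|\phi_j(\theta)|^2=\prod_{j\le N}\Big(1-\frac{1-|\phi_j(\theta)|^2}{t}\Big)\le e^{-(\Lambda-1)/t}\le e^{-38\ell}.$$

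The density of the smoothing share in the block has squared $L^2$ norm at most $2^\ell(2M)^{-n}$. The function $\psi$ is supported in the cube of half-side $M+2mW$, so $\|\psi\|_2^2\le2^\ell(2M)^n$ by (3.3). Put $G=5\ell^3$. Plancherel's theorem, (3.8) and (3.1) yield

$$G\,\mathbb E\tau_i\le G\big(C_0\rho R+2^{\ell+1}e^{-19\ell}\big)\le2^{-5\ell/t}.$$

By the arithmetic–geometric mean inequality, we can fix an assignment with

$$\prod_{i\le t}(G\tau_i)\le2^{-5\ell}. \tag{3.9}$$

Let $b$ be the probability measure on $\{0,h,\dots,Gh\}$ whose mass at $lh$ is proportional to $(1-\kappa)^l$. Put

$$\tilde p_i(x)=\min_{0\le l\le G}p_i(x+lh).$$

Then $\tilde p_i*b\le p_i$ and $\int\tilde p_i\ge1-G\tau_i$. Thus $p_i$ is the sum of $\tilde p_i*b$ and a nonnegative remainder of mass at most $G\tau_i$.

Expand the convolution of the $p_i$. Every term has $b$ as a factor, except the convolution of all the remainders. By (3.9), the law of $\sum_jU_j$ therefore has the form $\nu*b+\nu'$, where $\nu$ and $\nu'$ are nonnegative measures of mass at most $1$ and $2^{-5\ell}$, respectively.

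The translate of $b$ by $-h$ dominates $(1-\kappa)b$ except at $Gh$, where $b$ has mass at most $e^{-\kappa G}=e^{-5\ell}$. Substituting in (3.4) proves (3.7).

If $g_\pi(z)\ge2^{-2\ell}$, the additive error in (3.7) is at most $\kappa g_\pi(z)$. Applying (3.7) with $h$ and with $-h$ then gives

$$1-2\kappa\le\frac{P_{z+h}(\pi)}{P_z(\pi)}\le\frac1{1-2\kappa}. \tag{3.10}$$

**4. The algorithm.** At a node $\pi$, the algorithm measures $z$ along the newly adjoined vectors. It then knows the orthogonal projection $z_\pi$ of $z$ on $V_\pi$. It moves to the child $\pi'$ with probability $P_{z_\pi}(\pi')/P_{z_\pi}(\pi)$. It stops with an arbitrary answer if the denominator is zero or if more than $r$ measurements would be needed. At a leaf it returns the answer of that leaf.

Call a leaf *good* if

- its subspace has dimension at most $r$,
- its $P_*$-probability is at least $2^{-K-3\ell}$, and
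- $g_\pi(z)\ge2^{-2\ell}$ at every node on its path.

Under $P_z$, the first condition fails with probability at most $2^{1-\ell}$, by (3.6). The second fails with probability at most $2^{-\ell}$, by (3.5) and the count of leaves. A node violating the third has $P_z(\pi)\le2^{-\ell}P_*(\pi)$, by (3.4). Summing over the first such node on each path bounds this failure by $2^{-\ell}$ as well. Good leaves thus have total probability at least $1-4\cdot2^{-\ell}$.

On the path to a good leaf, $\prod_j\alpha_j\ge2^{-K-3\ell}$. Hence at most $K/\ell+3$ smoothing MEs have $\alpha_j<2^{-\ell}$, and by (3.2) at least $t$ do not.

Divide the edges of this path into at most $r+1\le\ell$ stretches, on each of which the algorithm uses a single subspace $V$ and projection $z'$. At the first node of a stretch, $D_\pi\ge\Lambda$ outside the $\rho$-neighborhood of $V$. At the last node, $D_\pi\ge\Lambda-1$ there, since the last bit changes at most one term of $D_\pi$. Hence (3.10) applies at both ends, with $h=z'-z$.

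The transition probabilities along the stretch multiply to $P_{z'}(\text{last node})/P_{z'}(\text{first node})$. The algorithm therefore reaches each good leaf $\pi$ with probability at least

$$(1-2\kappa)^{2\ell}P_z(\pi)\ge(1-4/\ell)P_z(\pi).$$

Its leaf distribution is thus within $8/\ell\le\eta$ of $P_z$. Together with Step 1, this gives a $3\eta$-simulation.

**5. The parameters.** In both parts, let $\ell$ be the least integer allowed by the first condition of (3.1).

(a) If $K\ge nm\log m$, measure all coordinates of $z$ and run the protocol on the shares $z/m$. Otherwise, rescale by $3W/\eta$, so that the shares of Step 1 are admissible. The radius becomes $R'=3WR/\eta$, and $\ell=O(\eta^{-2}n\log m)$. Choose $t=5\ell$ and $\rho=1/(20C_0\ell^3R')$. Then

$$I=\tfrac12\log m-O\big(\log(nR/\eta)+\log\log m\big).$$

Take $\eta=\gamma/20$ and $C(\gamma)$ large. Then (3.1) holds and $NI\ge m\log m/(2+\gamma)$, as required.

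(b) Take $\eta=\gamma/4$, $t=1$ and $\rho=1$. The shares are unrestricted, so we may rescale until the radius satisfies (3.1). Here $\ell=O(\eta^{-2}q\log(m/q))$. For $m/q\ge C(\gamma)$ it follows that $I\ge(\frac12-\eta)\log(m/q)\ge1$. Hence $NI\ge(\frac12-\gamma)m\log(m/q)$, and $r<q$. ∎

Theorem 2 follows at once from Proposition 5(b). We now prove the main result.

*Proof (Theorem 1).* Let $b=\sup_F\|f\|$. Fix a small $\tau>0$, take $T$ from (A2), and put $E=\operatorname{span}T(F)$. If $E=\{0\}$, the conversions below need no measurements or bits. Otherwise, $F\cap E$ is a bounded convex neighborhood of $0$ in $E$. We can therefore identify $E$ with $\mathbb R^n$ so that

$$[-1,1]^n\subset F\cap E\subset\{z:|z|\le R\}.$$

For $f\in F$, put $z(f)=(1-\tau)Tf$. Linear measurements of $z(f)$ are continuous linear measurements of $f$. By convexity, every $x\in E$ with $|x-z(f)|\le\tau$ satisfies

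$$x\in F,\qquad\|x-f\|\le\tau':=(1+2b)\tau. \tag{3.11}$$

For the upper bounds, each ME replaces $f_j$ by $z(f_j)$. The new shares have sum $z(f_1+\dots+f_m)$. Take an optimal algorithm for error $\varepsilon-\tau'$, with failure probability $\beta-2\gamma$ in the randomized case, and restrict it to $E$. Apply Proposition 3 with $\delta$ so small that $\delta\sqrt n\le\tau$ and $\Pr(|\delta g|>\tau)\le\gamma$. By (3.11) and (A1), the resulting protocol has the required error.

For the lower bounds, restrict an optimal protocol to shares in $[-1,1]^n$. Apply Proposition 4 with $\delta=\tau$, or Proposition 5(a), and run the resulting algorithm on $z(f)$. By (3.11), the simulated inputs satisfy (2.1). The algorithm therefore has error at most $\varepsilon+\tau'$ on $F$, with failure probability at most $\beta+\gamma$ in the randomized case.

All limit points of the ratio in (2.2) thus lie between $Q^{\rm det}(\varepsilon+\tau')-\gamma$ and $Q^{\rm det}(\varepsilon-\tau')$. Those of the ratio in (2.3) lie between

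$$\frac{Q^{\rm ran}(\varepsilon+\tau',\beta+\gamma)}{2+\gamma}\qquad\text{and}\qquad\frac{Q^{\rm ran}(\varepsilon-\tau',\beta-2\gamma)}2.$$

Let $\tau,\gamma\to0$ and use local constancy. ∎

If the algorithm used for the upper bound is nonadaptive, Proposition 3 needs no broadcasts. In the setting of Theorem 1, optimality of nonadaptive algorithms therefore implies that a single message from each ME is asymptotically optimal among all interactive protocols. Lipschitzian optimization is an example.

**COROLLARY 6.** *Let $F$ consist of the functions on $[0,1]^p$ that are bounded in absolute value by $k$ and are $k$-Lipschitz for the maximum norm. Let $0<\varepsilon<k$, with $k/(4\varepsilon)$ not an integer. For approximating the maximum of the sum under* (2.1),

$$\Delta_m^{\rm det}(\varepsilon)=(1+o(1))\left\lceil\frac k{4\varepsilon}\right\rceil^p m\log m\qquad(m\to\infty).$$

*Proof.* For (A2), extend $f$ evenly and periodically in each variable and take Fejér means. These preserve both bounds and converge uniformly over $F$.

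Put $l=\lceil k/(4\varepsilon)\rceil$. We check that $Q^{\rm det}(\varepsilon)=l^p$ by the classical argument (cf. Sukharev, 1992). Sample at the centers of $l^p$ equal cubes and return the largest value plus $k/(4l)$. The error is at most $k/(4l)\le\varepsilon$.

Conversely, if $l=1$, the constants $\pm k$ show that a measurement is needed. If $l\ge2$, place tents of slope $k$ and height $k/(2l-2)$ at the $l^p$ points of the grid of spacing $1/(l-1)$. Their supports have disjoint interiors. If an algorithm makes fewer than $l^p$ measurements on the zero function, some nonzero combination of the tents annihilates them all. Normalize it so that its coefficients lie in $[-1,1]$ and one of them equals $1$. This function lies in $F$ and receives the same answer as zero. The error is therefore at least $k/(4l-4)>\varepsilon$. Now apply Theorem 1. ∎

Proposition 5(a) is quantitative, and so it also gives results without any assumption on the sum.

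**COROLLARY 7.** *Let $F$ be the unit ball, in the supremum norm, of any space of continuous functions on a compact set, of dimension $n\ge4$. Let $m\ge n^C$ and $1/m\le\varepsilon\le1$. Approximating $\max\sum_jf_j$ within $\varepsilon$ for arbitrary $f_j\in F$, with failure probability $1/3$, takes $\Theta(nm\log m)$ bits. All constants are absolute, and a deterministic nonadaptive protocol attains this order.*

*Proof.* A rescaled Auerbach basis gives coordinates with $[-1,1]^n\subset F\subset[-n,n]^n$. Sending every coordinate to accuracy $\varepsilon/m$ proves the upper bound.

For the lower bound, run a $K$-bit protocol a constant number of times on the shares and on their negatives, and take medians. This approximates the norm of the sum with failure probability $1/100$. Apply Proposition 5(a) with $\gamma=1/100$ to sums in $2nF$, and rescale. We obtain an algorithm with $r=O(K/(m\log m))$ measurements that approximates $\|z\|$ on $F$ within $1/(2n)$, with failure probability at most $1/50$.

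We show that $r>n/2$. The corresponding bound for the expected error is due to Krieg (2026). Suppose that $r\le n/2$. Fix the coins and let $z$ be uniform in $F$. Given the answers, $z$ is uniform in $F\cap L$, where $L$ is a translate of a subspace $L_0$ of dimension $d\ge n/2$. For $0<s<1$,

$$F\cap L\supset(sF\cap L)+(1-s)(F\cap L_0).$$

Among parallel sections of a symmetric convex body, the central one is the largest. The Brunn–Minkowski inequality therefore gives $\operatorname{vol}(sF\cap L)\le s^d\operatorname{vol}(F\cap L)$.

If the output is at most $1-3/(2n)$, the conditional probability of failure is thus at least $1-(1-1/n)^{n/2}\ge1-e^{-1/2}$. A larger output is wrong whenever $\|z\|\le1-2/n$, an event of probability $(1-2/n)^n\ge1/16$. The total failure probability is at least $(1-e^{-1/2})/16>1/50$, a contradiction. ∎

For example, take quadratic forms on the unit sphere. Consider the largest eigenvalue of a sum of $m$ symmetric $d\times d$ matrices of norm at most one, where $d\ge3$ and $m$ exceeds a fixed power of $d$. Approximating it to within one requires $\Theta(d^2m\log m)$ bits.

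## 4. CONCLUSION

For bounded sums of many functions, under (A1) and (A2), information-based complexity determines the leading term of the communication complexity. One linear measurement is worth $\log m$ bits per memory element without randomization, and half as much with it. Nonlinear messages, unequal treatment of the memory elements, and the choice of network do not change this term.

Theorem 1 keeps the accuracy and the class of the sum fixed as $m$ grows. It does not cover Lipschitzian optimization when the Lipschitz constant of the sum may grow with $m$. Two further questions remain open here. One is whether $\log(m/q)$ in Theorem 2 can be replaced by $\log m$, and the theorem extended to $m$ much smaller than $q$. The other is whether the deterministic law, like the randomized one, takes effect when $m$ is polynomial in the dimension.

## REFERENCES

1. H. Abelson, Lower bounds on information transfer in distributed computations, *J. Assoc. Comput. Mach.* **27** (1980), 384–392.
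2. Y. Ai, W. Hu, Y. Li, and D. P. Woodruff, New characterizations in turnstile streams with applications, *in* "Proceedings of 31st CCC," 2016.
3. D. Alistarh and J. H. Korhonen, Towards tight communication lower bounds for distributed optimisation, arXiv:2010.08222, 2020.
4. D. Apon, J. Katz, and A. J. Malozemoff, One-round multi-party communication complexity of distinguishing sums, arXiv:1301.4269, 2013.
5. M. Braverman and A. Rao, Information equals amortized communication, arXiv:1106.3595, 2011.
6. M. Göös, T. Pitassi, and T. Watson, Query-to-communication lifting for BPP, *SIAM J. Comput.* **49** (2020).
7. K. Hosseini, S. Lovett, and G. Yaroslavtsev, Optimality of linear sketching under modular updates, *in* "Proceedings of 34th CCC," 2019; arXiv:1809.09063.
8. C. Jiang, Y. Liu, and H. Yu, Turnstile streaming algorithms might (still) as well be linear sketches, for polynomial-length streams, preprint, 2026.
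9. D. Krieg, Randomized versus deterministic optimization for convex and symmetric input classes, arXiv:2611.37642, 2026.
10. Y. Li, H. L. Nguyen, and D. P. Woodruff, Turnstile streaming algorithms might as well be linear sketches, *in* "Proceedings of 46th STOC," 2014.
11. M. Mesbahi and G. P. Papavassilopoulos, On the communication complexity of Lipschitzian optimization for the coordinated model of computation, *J. Complexity* **16** (2000), 459–473.
12. J. Mineka, A criterion for tail events for sums of independent random variables, *Z. Wahrsch. Verw. Gebiete* **25** (1973), 163–170.
13. J. M. Phillips, E. Verbin, and Q. Zhang, Lower bounds for number-in-hand multiparty communication complexity, made easy, *in* "Proceedings of 23rd SODA," 2012.
14. R. Raz and P. McKenzie, Separation of the monotone NC hierarchy, *Combinatorica* **19** (1999), 403–435.
15. R. M. Starr, Quasi-equilibria in markets with non-convex preferences, *Econometrica* **37** (1969), 25–38.
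16. A. G. Sukharev, "Minimax Models in the Theory of Numerical Methods," Kluwer, Dordrecht, 1992.
17. J. F. Traub, G. W. Wasilkowski, and H. Woźniakowski, "Information-Based Complexity," Academic Press, San Diego, 1988.
18. J. N. Tsitsiklis and Z.-Q. Luo, Communication complexity of convex optimization, *J. Complexity* **3** (1987), 231–243.
19. S. S. Vempala, R. Wang, and D. P. Woodruff, The communication complexity of optimization, *in* "Proceedings of 31st SODA," 2020; arXiv:1906.05832.
20. L. F. Yang, Near-optimal bounds for sketching the Schatten norms, arXiv:2608.22247, 2026.
21. A. C. Yao, Some complexity questions related to distributive computing, *in* "Proceedings of 11th STOC," pp. 209–213, 1979.
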